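# Near-Optimal Predictive Control Can Destabilize District Heating Grids: A Tight Bound on the Pipe Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) with terminal ingredients stabilizes lumped models of district heating grids (DHGs). We ask when this guarantee carries over, locally around an interior set point, to a plant whose long pipes obey the transport equation. We assume positive flows and heat losses, a mass-weighted quadratic cost and a Courant bound on the Euler step. Let $n$ be the number of well-mixed cells per long pipe, and let $\mu$ be the smallest mass of the other components.

For every $\gamma\ge1$ we construct a DHG and fixed weights with the following property. For small steps and all $n$ between a constant and $c\mu^{-2}$, every smooth state feedback that is within a factor $\gamma$ of optimal on the linearized model destabilizes the plant. For $\gamma>1$ this includes MPC with the usual quadratic terminal ingredients and a long enough horizon. Conversely, for every DHG in our class, all such feedbacks stabilize the plant once $n\ge C\mu^{-2}$.

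## I. Introduction

Predictive control of district heating grids (DHGs) needs a finite-dimensional model of heat transport. A common choice replaces each pipe by one or several well-mixed volumes. Building on [2], [3], Rose, Gernandt, Machado and Schiffer [1] derive such a model with thermal energy storages (TESs) and heat exchangers (HXs). Under a rank condition, they prove that its Euler discretization is stabilizable for small steps. The terminal ingredients of [4], [5] then yield a model predictive controller (MPC) that stabilizes the model.

A long pipe, however, transports heat with little mixing. The detailed models in [2], [6] therefore start from a transport equation, which is discretized with adjustable resolution. One would expect the guarantee of [1] to extend to this plant after a moderate refinement of the pipes.

It has long been known that a controller designed on a truncated model can destabilize a distributed plant [7]. For bounded input operators and suitable approximations, linear quadratic (LQ) gains converge and are stabilizing on fine enough meshes [8]. Gap estimates can certify a given mesh [9]. For wave equations, the known failures come from undamped spurious modes, and numerical viscosity is a remedy [10]. To our knowledge, none of this work determines the resolution that a DHG requires. In our example, numerical viscosity is the cause of the failure.

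Let $n$ be the number of cells per long pipe and $\mu$ the smallest mass of the remaining components. This paper makes three contributions.

First, we construct a DHG on which **every** smooth static feedback that is near-optimal for the linearized model destabilizes the plant. This holds for suitable fixed weights, small steps and $1/c\le n\le c\mu^{-2}$ (Theorem IV.1). It covers MPC with a near-optimal terminal cost or a long horizon. If junctions and HXs shrink along with the cells, all sufficiently fine models fail.

Second, we show that $C\mu^{-2}$ cells give local stability for every DHG with positive flows and heat losses that meets the rank condition of [1] (Theorem III.6). The worst-case exponent is therefore exactly two.

Third, we show that the instability also occurs when the plant is the lumped model of [1] with $3n$ cells per long pipe (Proposition IV.2).

The example combines three known effects:

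- A chain of $n$ cells with transit time one damps frequency $\omega$ at an extra rate of about $\omega^2/(2n)$ [11].
- Such damping acts like a discount factor, and discounted optimal control need not stabilize [12].
- Cheap optimal control cancels zeros that it regards as stable [13], and can be fragile under model errors [14].

In our grid, the controller cancels a temperature ripple that leaves a long pipe by sending a larger ripple into it. The model predicts that the new ripple fades on the way. In the plant it arrives.

Section II presents the plant and the model. Section III treats the controller and the upper bound. Section IV gives the example, and Section V concludes.

### Notation

Bars denote steady-state values, and $|\cdot|$ is the Euclidean norm. We write $\|x\|_P^2=x^\top Px$. Quadratic forms are extended to complex vectors as Hermitian forms.

## II. Thermo-hydraulic model

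### Balances of mass and energy

As in [1], a DHG is a directed graph. Its vertices are junctions and the hot and cold layers of TESs, and its edges are pipes and HXs. We call vertices and edges *volumes*. With unit specific heat and temperatures measured from ambient, the model of [1] is

$$\dot m_{\rm s}=Lq_{\rm c},\qquad m_i\dot T_i=\sum_jq_{ij}(T_j-T_i)-\kappa_iT_i+p_i. \tag{1}$$

The vector $m_{\rm s}$ collects the masses of the hot layers. The total mass of each TES and all other masses are constant. The flow $q_{ij}$ from volume $j$ into volume $i$ is linear in the independent flows $q_{\rm c}$. The term $p_i$ is a producer's power, the negative of a constant demand, or zero. The inputs are $q_{\rm c}$ and the producers' powers.

**Assumption II.1.**

1. The graph is connected, all steady edge flows are positive, and $L\bar q_{\rm c}=0$.
2. $L$ has full row rank, as assumed in [1].
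3. $\kappa_i=\beta_i\bar m_i$ with $\beta_i\ge\beta>0$.
4. A nonempty set of pipes is declared *long*. All other volumes are called *mixed* and have steady masses in $[\mu,1]$, where $\mu>0$.

The steady flows are balanced: $\bar q_i:=\sum_j\bar q_{ij}=\sum_j\bar q_{ji}$.

### Plant and prediction model

In the *plant*, mixed volumes obey (1). A long pipe $e$ has mass $\bar q_e\tau_e$ and obeys

$$\partial_tT+\frac{q_e}{\bar q_e}\,\partial_yT=-\beta_eT,\qquad 0<y<\tau_e, \tag{2}$$

see [2], [6]. The value $T(t,0)$ is the temperature of its tail vertex, and its head vertex receives $T(t,\tau_e)$.

In the *model*, each long pipe is a chain of $n$ *cells* obeying (1). We take $n$ odd, so that edges and vertices alternate and the model belongs to the class of [1]. With $\delta_e=\tau_e/n$, each cell has mass $\bar q_e\delta_e$ and loss coefficient $\bar q_e(e^{\beta_e\delta_e}-1)$. With this coefficient, plant and model have exactly the same stationary temperatures in mixed volumes and at cell outlets.

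The model is discretized by the explicit Euler method. Throughout, its step $h$ satisfies

$$h(\bar q_i+\kappa_i)\le \bar m_i/2\quad\text{for all volumes } i \text{ of the model}. \tag{3}$$

Unless stated otherwise, constants $C$ depend only on the graph, steady inputs, demands, loss rates and transit times. They do not depend on $n$, $h$ or the masses of the mixed volumes.

### State space model

From now on, $x=(\tilde m,\theta)$ and $u$ denote deviations from the steady state. The linearized model is

$$x^+=x+h(Ax+Bu),\qquad A=\operatorname{diag}(0,A_T). \tag{4}$$

Its temperature rows are

$$\bar m_i(A_T\theta)_i=\sum_j\bar q_{ij}(\theta_j-\theta_i)-\kappa_i\theta_i,\qquad \bar m_i(B_Tu)_i=\sum_j\tilde q_{ij}(\bar T_j-\bar T_i)+\tilde p_i .$$

We identify $\theta$ with the state $(0,\theta)$. Put $S=I+hA_T$ and

$$\|x\|^2=|\tilde m|^2+\sum_i\bar m_i|\theta_i|^2,\qquad \|\theta\|_1=\sum_i\bar m_i|\theta_i|,\qquad \mathcal N(\theta)^2=h\sum_{k\ge0}\|S^k\theta\|^2 .$$

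By (3) and flow balance, $S$ is entrywise nonnegative. It increases neither $\|\cdot\|_1$ nor the maximum norm $\|\cdot\|_\infty$.

**Lemma II.2.** Under Assumption II.1 and (3):

- (a) $\|B_Tu\|_1\le C|u|$, and $h\sum_k|(S^k\theta)_i|\le C\|\theta\|_1$ for every $i$.
- (b) $\mathcal N(\theta)^2\le(2/\beta)\|\theta\|^2$.
- (c) $\mathcal N(A_T\theta)\le C\sqrt n\,\|\theta\|_\infty$.
- (d) If $\theta$ is supported on mixed volumes and first cells of pipes, then $\mathcal N(\theta)\le Cn^{1/4}\|\theta\|_1$.

*Proof.* (a) Let $\bar M=\operatorname{diag}(\bar m_i)$ and $G=(-\bar MA_T)^{-1}$. The row sums of $S$ are below one, so $h\sum_kS^k=G\bar M$ and $G\ge0$. Each column $\psi$ of $G$ satisfies

$$\sum_i\kappa_i\psi_i=1,\qquad \psi_i\ge\frac{\bar q_{ij}}{\bar q_i+\kappa_i}\,\psi_j .$$

Along a flow from $j$ to $i$, the last factor equals $e^{-\beta_e\delta_e}$ if $i$ is a cell, and is at least $1/C$ otherwise. A connected graph carrying a positive balanced flow is strongly connected. Hence $\max\psi\le C\min\psi$.

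Since $\sum_i\kappa_i\ge1/C$, all entries of $G$ are at most $C$. This proves the second claim. It also bounds $\bar T=G\bar p$, so the steady temperature drop over a cell is at most $C/n$. The first claim follows.

(b) Let $E_i(\psi)=\sum_j\bar q_{ij}|\psi_j-\psi_i|^2+\kappa_i|\psi_i|^2$ and $E=\sum_iE_i$. Flow balance and Cauchy–Schwarz give

$$2\operatorname{Re}(\psi^*\bar MA_T\psi)\le-E(\psi),\qquad \bar m_i|(A_T\psi)_i|^2\le\frac{\bar q_i+\kappa_i}{\bar m_i}E_i(\psi). \tag{5}$$

By (3), $\|S\psi\|^2\le\|\psi\|^2-hE(\psi)/2$. Thus $h\sum_kE(S^k\theta)\le2\|\theta\|^2$. Now use $E\ge\beta\|\cdot\|^2$.

(c) By (5), the cells contribute at most $Cn\,h\sum_kE(S^k\theta)\le Cn\|\theta\|_\infty^2$ to $\mathcal N(A_T\theta)^2$. By (a), each of the finitely many mixed volumes contributes at most

$$\sup_k\bar m_i|(A_TS^k\theta)_i|\cdot h\sum_k|(S^kA_T\theta)_i|\le C\|\theta\|_\infty\|A_T\theta\|_1\le Cn\|\theta\|_\infty^2 .$$

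(d) Put $\psi(k)=S^k\theta$. By (a), volume $i$ contributes at most $C\|\theta\|_1\sup_k\bar m_i|\psi_i(k)|$ to $\mathcal N(\theta)^2$. The supremum is always at most $\|\theta\|_1$.

For cell $j\ge2$ of a pipe we can do better. Let $\nu=he^{\beta_e\delta_e}/\delta_e\le1/2$. Then $|\psi_j|$ is bounded by the convolution of $|\psi_1|$ with the kernel

$$l\mapsto\nu\,\Pr[\operatorname{Bin}(l-1,\nu)=j-2]\le C\nu j^{-1/2}.$$

The last bound follows from Stirling's formula if $j-2\le\frac34(l-1)$, and from Hoeffding's inequality otherwise. Using (a) and $\bar m_j\nu/h\le C$, we obtain $\bar m_j|\psi_j(k)|\le Cj^{-1/2}\|\theta\|_1$. Summing over $j$ proves the claim. ∎

## III. Model predictive controller

We use a stage cost $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ such that, for some $w\ge1$,

$$\|x\|^2+|u|^2\le\ell(x,u)\le w\,(\|x\|^2+|u|^2). \tag{6}$$

Weighting temperatures by mass keeps the cost of a given profile bounded under refinement.

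**Problem III.1 (MPC with terminal ingredients [1]).** Given $x(0)$, minimize

$$h\sum_{k<N}\ell(x(k),u(k))+\|x(N)\|_P^2$$

subject to the nonlinear Euler model, $(x(k),u(k))\in\mathbb X\times\mathbb U$ and $\|x(N)\|_P^2\le\alpha$.

Here $\alpha>0$, $P$ is positive definite, and $\mathbb X\times\mathbb U$ is a compact neighborhood of the origin. The MPC law is the first optimal input. As in the constructions of [4], [5], we require a gain $K_{\rm f}$ with

$$\|x+h(A+BK_{\rm f})x\|_P^2+h\ell(x,K_{\rm f}x)\le\|x\|_P^2\quad\text{for all }x. \tag{7}$$

Let $J_K(x)$ be the cost $h\sum_{k\ge0}\ell(x(k),u(k))$ of (4) under $u=Kx$. Let $J_*(x)$ be its minimum over all inputs. Then

$$J_*(\theta)\le w\,\mathcal N(\theta)^2,\qquad J_*(x)\le Cw\|x\|^2. \tag{8}$$

The first bound uses zero input. For the second, start from $(\tilde m,0)$ and remove $\tilde m$ by a constant flow over $\lceil1/h\rceil$ steps, using a right inverse of $L$. By Lemma II.2(a), the temperatures stay below $C|\tilde m|$. Then apply zero input, Lemma II.2(b) and superposition. Thus $|x|_*:=J_*(x)^{1/2}$ is a norm.

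**Definition III.2.** A feedback is *$\gamma$-suboptimal* if it has the form $u=Kx+O(|x|^2)$ near the origin and $J_K(x)\le\gamma J_*(x)$ for all $x$.

The LQ regulator is $1$-suboptimal. The next statement follows by standard arguments, see [15].

**Proposition III.3.** Assume (7). If $\|\cdot\|_P^2\le\gamma J_*$, then the MPC law is $\gamma$-suboptimal for every $N\ge1$. For arbitrary $P$ satisfying (7) and $\gamma>1$, it is $\gamma$-suboptimal for all sufficiently large $N$.

*Proof.* For small $x$, zero input is feasible and costs $O(|x|^2)$. So minimizers exist, are $O(|x|)$, and activate no inequality constraint. At the origin, the Hessian with respect to the inputs is that of the LQ problem for (4), and is positive definite. By the implicit function theorem, the MPC law is smooth near the origin, and its derivative $K$ is the first gain of that problem.

Let $V_N$ be the LQ value function. By (7) and dynamic programming, $V_N\le V_{N-1}\le\|\cdot\|_P^2$. Hence $V_N(x)\ge h\ell(x,Kx)+V_N(x^+)$, which gives $J_K\le V_N$ and the first claim.

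Moreover, $V_N(x)\le J_*(x)+\|x_*(N)\|_P^2$, where $x_*$ is the infinite-horizon optimal trajectory. The last term tends to zero uniformly on the unit sphere. ∎

### Closing the loop on the plant

Let $\xi$ be the deviation of the plant from its steady state. We consider continuous pipe profiles whose inlet values agree with their tail vertices. The norm $\|\xi\|_{\rm Lip}$ adds the Lipschitz constants of the profiles to the supremum norm $\|\xi\|_\infty$.

The operator $\Pi$ replaces each profile by its $n$ cell averages. At time $kh$, the controller reads $x=\Pi\xi_k$, where $\xi_k=\xi(kh)$. It holds the resulting input for one step.

We call the plant *stabilized* if there are $C$ and $\sigma<1$ with $\|\xi_k\|_\infty\le C\sigma^k\|\xi_0\|_{\rm Lip}$ whenever $\|\xi_0\|_{\rm Lip}$ is small. We call it *destabilized* if solutions with arbitrarily small $\|\xi_0\|_{\rm Lip}$ leave a fixed $\|\cdot\|_\infty$-ball. Let $\Phi$ be the one-step operator of the linearized plant under $u=K\Pi\xi$.

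**Lemma III.4.** Consider a feedback $u=Kx+O(|x|^2)$. If all eigenvalues of $\Phi$ have modulus below one, the plant is stabilized. If one has modulus above one, the plant is destabilized.

*Proof.* We adapt the usual linearization argument [16], allowing for the loss of a derivative in (2). In this proof, constants may depend on all data.

In a long pipe, the deviation satisfies

$$\partial_t\theta+(1+\tilde q_e/\bar q_e)\,\partial_y\theta=-\beta_e\theta+\beta_e\bar T(y)\,\tilde q_e/\bar q_e. \tag{9}$$

Suppose that $\|\xi_j\|_\infty$ stays below a small $\epsilon_0$, so that all flows are at least half their steady values. During step $j$, the mixed temperatures have time derivatives at most $C\|\xi_j\|_\infty$. By (9), $\partial_y\theta$ is transported with a source and an inlet value of the same order. All pipes are flushed within a fixed number $k_1$ of steps. Therefore

$$\|\xi_k\|_{\rm Lip}\le C\max_{k-k_1\le j\le k}\|\xi_j\|_\infty\quad(k\ge k_1),$$

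and $\|\xi_k\|_{\rm Lip}\le C\|\xi_0\|_{\rm Lip}$ for $k<k_1$.

The same holds for the linearization, so $\Phi^{k_1}$ is compact by Arzelà–Ascoli. The spectral radius $r$ of $\Phi$, if positive, is thus attained by an eigenvalue with a Lipschitz eigenvector.

Linearization drops terms of the forms $\tilde q\,\partial_y\theta$, $\tilde q\,\theta$, $\tilde m\,\dot\theta$ and $O(|x|^2)$. Treating them as sources over one step gives

$$\|\xi_{k+1}-\Phi\xi_k\|_\infty\le C\|\xi_k\|_\infty\|\xi_k\|_{\rm Lip}.$$

Fix $\sigma>0$ with $\sigma^2>r$. Suppose $\|\xi_0\|_{\rm Lip}\le C\epsilon$ and $\|\Phi^k\xi_0\|_\infty\le\epsilon\sigma^k/2$ for all $k$. As long as $\epsilon\sigma^k$ stays below a small constant $\epsilon_1$, induction gives $\|\xi_k\|_\infty\le\epsilon\sigma^k$, because

$$\|\xi_k-\Phi^k\xi_0\|_\infty\le C\epsilon^2\sum_{j<k}\|\Phi^{k-1-j}\|\sigma^{2j}\le C(\epsilon\sigma^k)^2\le\epsilon\sigma^k/4 .$$

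If $r<1$, take $\sigma<1$ and $\epsilon$ proportional to $\|\xi_0\|_{\rm Lip}$. The plant is stabilized.

If $r>1$, take $\sigma=r$ and $\xi_0=\frac\epsilon2\operatorname{Re}\psi$, where $\psi$ is a dominant eigenvector of norm one. Let $k$ be the last index with $\epsilon r^k\le\epsilon_1$. Choose the phase of $\psi$ so that $\|\Phi^k\xi_0\|_\infty=\epsilon r^k/2$. Then $\|\xi_k\|_\infty\ge\epsilon_1/(4r)$, however small $\epsilon$ is. ∎

### The defect of the model

The linearized plant temperatures do not depend on $\tilde m$. In a long pipe they satisfy

$$\theta(t,y)=e^{-\beta_ey}\theta(t-y,0)+\beta_e\bar T(y)\int_{t-y}^t\frac{\tilde q_e(t')}{\bar q_e}\,dt'. \tag{10}$$

Their unforced dynamics preserve order and have the constant profile $e^{-\beta t}$ as a supersolution. Thus each bounded input on $(-\infty,h]$ has a unique bounded response. It obeys

$$\sup_{t\le h}\|\theta(t)\|_\infty\le C\sup_{t\le h}|u(t)|. \tag{11}$$

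Indeed, $u$ produces heat flows of size $C|u|$ in mixed volumes and sources of size $C|u|$ in (9). The stationary response to unit heat flows is bounded by the estimate on $G$ in Lemma II.2. The constant profile $1$ is a supersolution for sources of size $\beta$. Comparison gives (11).

For $\operatorname{Re}s\ge0$, put $z=e^{sh}$ and $\lambda=(z-1)/h$. Let $\theta$ be the response to the input $u(t)=z^kv$ on $[kh,(k+1)h)$, $k\in\mathbb Z$. By uniqueness, $\theta(t+h)=z\theta(t)$. For a $\gamma$-suboptimal feedback, define matrices $X,D,U$ by

$$Xv=\Pi\theta(0),\qquad D=(\lambda-A_T)X-B_T,\qquad U=K(\lambda-A-BK)^{-1}D.$$

The defect $D$ is the residual left when the plant's response is inserted into the model. Since $J_K$ is finite, $I+h(A+BK)$ is Schur stable, and

$$(\lambda-A-BK)^{-1}=h\sum_{k\ge0}z^{-k-1}\big(I+h(A+BK)\big)^k. \tag{12}$$

All three matrices are holomorphic for $\operatorname{Re}s>0$.

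Let $\vartheta(t)$ collect the values of $\theta(t)$ in mixed volumes and at cell outlets. Let $\operatorname{osc}$ be the largest oscillation of $\theta$ over $0\le t\le h$ within a single cell or mixed volume.

**Lemma III.5.**

- (a) $z$ is an eigenvalue of $\Phi$ if and only if $I-U(s)$ is singular.
- (b) With $\varphi=\frac1h\int_0^h\vartheta\,dt-\Pi\theta(0)$, we have $Dv=A_T\varphi+\zeta$, where $\|\zeta\|_\infty\le C(\operatorname{osc}+|v|/n)$. In particular,

$$\mathcal N(Dv)\le C(\sqrt n\operatorname{osc}+|v|/n). \tag{13}$$

*Proof.* (a) Let $\Phi\xi=z\xi$ with $\xi\ne0$, and put $x=\Pi\xi$ and $v=Kx$. The corresponding solution is bounded backward in time, so its temperatures are the response to $v$. The Euler step is exact for the masses. Hence $(\lambda-A)x=Bv+Dv$, which gives $x=(\lambda-A-BK)^{-1}Dv$ and $v=Uv$. If $v$ were zero, both $\theta$ and $x$ would vanish, and so would $\xi$.

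Conversely, let $Uv=v\ne0$ and $x=(\lambda-A-BK)^{-1}Dv$. Then $Kx=v$ and $(\lambda-A)x=Bv+Dv$, so the temperature part of $x$ is $Xv$. The mass part of $x$ and the profile $\theta(0)$ form an eigenvector of $\Phi$.

(b) Average the linearization of (9) over each cell. Since plant and model share their steady outlet temperatures,

$$\tfrac{d}{dt}\Pi\theta=A_T\vartheta+B_Tu+\zeta'(t).$$

Here $\zeta'$ vanishes in mixed volumes, and in cell $j$

$$\zeta'_j=\frac{e^{\beta_e\delta_e}-1}{\delta_e}\vartheta_j-\beta_e(\Pi\theta)_j .$$

Averaging over $[0,h]$ and using (11) gives the first claim. Since $\|\varphi\|_\infty\le\operatorname{osc}$, Lemma II.2(b) and (c) give (13). ∎

**Theorem III.6 (Upper bound).** Under Assumption II.1, (3) and (6), there is a constant $C$ such that every $\gamma$-suboptimal feedback stabilizes the plant whenever

$$n\ge C\gamma^2w^2\mu^{-2}.$$

*Proof.* Let $\operatorname{Re}s\ge0$. By (11), the mixed temperatures have time derivatives at most $C|v|/\mu$ for $t\le h$. By (10), the pipe profiles are Lipschitz in $(t,y)$ with a constant of the same order. Since $h\le C/n$, we have $\operatorname{osc}\le C|v|/(\mu n)$. Hence $\mathcal N(Dv)\le C|v|/(\mu\sqrt n)$.

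Let $x_k$ solve (4) with $u=Kx$ and $x_0=Dv$. Put $V_k=J_K(x_k)$ and $\ell_k=\ell(x_k,Kx_k)$. By (6) and (8), $V_k\le\Gamma\ell_k$ with $\Gamma=C\gamma w$. Since $V_k-V_{k+1}=h\ell_k$,

$$h\sqrt{\ell_k}\le2\sqrt\Gamma\,\big(\sqrt{V_k}-\sqrt{V_{k+1}}\big).$$

Also $V_0\le\gamma w\,\mathcal N(Dv)^2$. By (12),

$$|Uv|\le h\sum_k\sqrt{\ell_k}\le2\sqrt{\Gamma V_0}\le\frac{C\gamma w}{\mu\sqrt n}\,|v| .$$

For $n$ as stated, $I-U(s)$ is therefore invertible. Lemmas III.5(a) and III.4 finish the proof. ∎

## IV. Case study

We now show that the factor $\mu^{-2}$ cannot be improved. Fix a common loss rate $\beta>0$ and flows $a,b>0$ with

$$a+b=1,\qquad g:=\ln(b/a)-\beta>0 .$$

The grid has one TES, two producers and one consumer:

- A main producer moves water from the cold layer to the hot layer.
- From the hot layer, water passes through a second producer, the *booster*, to a junction called the *split*.
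- Two pipes join the split to a junction called the *merge*. One is a mixed *shortcut* with flow $a$. The other is long pipe 1, with flow $b$ and transit time $\tau_1=1$.
- Long pipe 2, with transit time $\tau_2=\tau\le1$, leads from the merge to a third junction. From there, the consumer's HX leads to the cold layer.

All other steady flows equal one. The layers have steady mass one, and all other mixed volumes have mass $\mu$. The steady powers and the demand are arbitrary fixed positive numbers. The flows through the main producer, the shortcut and pipe 1 are independent, and $L=(1,-1,-1)$. Thus Assumption II.1 holds.

Write $u=(u_1,u')$, where $u_1$ is the booster's power, and let $\mathbf e=(1,0)$. For $\chi,\rho\ge1$ we use the diagonal cost

$$\ell(x,u)=\|x\|^2+\frac\chi n\sum_{j=1}^n|\theta_{2,j}|^2+|u_1|^2+\rho|u'|^2, \tag{14}$$

where $\theta_{2,j}$ are the cell temperatures of pipe 2. It emphasizes the consumer's supply temperature and prefers the booster to the other inputs. It satisfies (6) with $w=\max\{1+\chi/\tau,\rho\}$.

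**Theorem IV.1 (Lower bound).** For all $a,b,\beta$ as above and every $\gamma\ge1$, there are $\tau,\chi,\rho$ and $c>0$ with the following property. Suppose that (3) holds and

$$1/c\le n\le c\,\mu^{-2},\qquad h\le c/n. \tag{15}$$

Then every $\gamma$-suboptimal feedback for the cost (14) destabilizes the plant, and $\Phi$ has an eigenvalue of modulus at least $e^{gh/2}$.

*Proof.* Let $\omega$ be an odd multiple of $\pi$ nearest to $2\sqrt{gn}$, and put $s_0=g+i\omega$. Define

$$H(s)=a+be^{-s-\beta}=a(1-e^{s_0-s}),\qquad \Omega=\{s:|s-s_0|\le r_0\},$$

where $r_0=\min\{g,1\}/2$. On $\Omega$ we have $\operatorname{Re}s\ge g/2$ and $|H|\le1$. Moreover, $H(s_0)=0$, and $|H|\ge ar_0/2$ on $\partial\Omega$. We will find $s\in\Omega$ at which $I-U$ is singular.

The parameters are chosen in the order $\tau$, an integer $k_0$, $\chi$, $\rho$, $c$. The symbol $o(1)$ refers to $c\to0$ with the others fixed. It is uniform in $s\in\Omega$, in the feedback, and in $(n,\mu,h)$ subject to (3) and (15).

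For $s$ within a bounded distance of $i\omega$, we have $|s|\le C\sqrt n$ and

$$1/s,\ \ \mu s,\ \ hs^2=o(1),\qquad -s^2/(2n)=2g+o(1).$$

In particular, $\lambda(s)=s+o(1)$. For $\lambda$ within a bounded distance of $i\omega$, expanding the logarithm gives, for $0\le j\le n$ and $e=1,2$,

$$(e^{\beta\delta_e}+\lambda\delta_e)^{-j}=e^{-(\lambda+\beta+2g\tau_e)j\delta_e}+o(1). \tag{16}$$

The left side is the transfer function of $j$ cells, and $2g\tau_e$ is their numerical damping.

Let $Z_e(s)$ have entry $e^{-(s+\beta)j\delta_e}$ in cell $j$ of pipe $e$, and zero elsewhere. Zero input and Lemma II.2(b) give

$$|\theta|_*\le\sqrt{2\chi/\tau}\;\mathcal N(\theta)\le2\sqrt{\chi/(\beta\tau)}\;\|\theta\|. \tag{17}$$

*Step 1: the defect.* We claim that on $\Omega$

$$\mathcal N(Dv)\le C|v|,\qquad \mathcal N\big(D\mathbf e-2gZ_1-2g\tau HZ_2\big)=o(1). \tag{18}$$

Let $e^{st}\hat\theta$ be the plant's response to the smooth input $e^{st}v$. By (11), $\|\hat\theta\|_\infty\le C|v|$, and for $t\le h$ the response to the held input differs from $e^{st}\hat\theta$ by at most $C\sqrt n\,h|v|$. The linearized pipe equation gives $|\partial_y\hat\theta|\le C\sqrt n\,|v|$. Thus $\operatorname{osc}\le C|v|/\sqrt n$, and (13) proves the first claim.

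Now let $v=\mathbf e$. The balance of the hot layer shows that its amplitude is $O(1/|s|)=o(1)$. In volumes of mass $\mu$, the storage and loss terms are $o(1)$. So the amplitude is $1+o(1)$ in the booster, the split and the shortcut, and it is $H(s)+o(1)$ in the merge. The outlet amplitudes $\hat\vartheta$ in pipe $e$ equal the inlet amplitude times $Z_e(s)$.

In Lemma III.5(b), we have $\mathcal N(\zeta)=o(1)$ and $\varphi=\hat\varphi+O(\sqrt n\,h)$ in the maximum norm, where $\hat\varphi=\hat\vartheta-\Pi\hat\theta$. By Lemma II.2(c), replacing $\varphi$ by $\hat\varphi$ costs at most $Cnh=o(1)$.

The vector $\hat\varphi$ vanishes in mixed volumes. In pipe $e$,

$$\hat\varphi_j=\Big(1-\frac{e^{(s+\beta)\delta_e}-1}{(s+\beta)\delta_e}\Big)\hat\vartheta_j=-\frac{s\delta_e}{2}(1+o(1))\,\hat\vartheta_j ,$$

with a factor that does not depend on $j$. For $j\ge2$ it follows that

$$(A_T\hat\varphi)_j=\frac{e^{(s+\beta)\delta_e}-e^{\beta\delta_e}}{\delta_e}\,\hat\varphi_j=(2g\tau_e+o(1))\,\hat\vartheta_j .$$

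The remaining entries of $A_T\hat\varphi$ lie in the first cells and the head vertices of the two pipes. Their $\|\cdot\|_1$-norm is $O(n^{-1/2})$, so by Lemma II.2(d) they contribute $O(n^{-1/4})$. The first entries of $Z_1$ and $Z_2$ contribute $O(n^{-1/2})$ by Lemma II.2(b). This proves (18).

*Step 2: the model can remove this defect cheaply.* We first construct decaying model trajectories that never disturb pipe 2. For $\lambda\in\mathbb C$, put $\eta=\mu(\lambda+\beta)$ and assign the following temperatures:

- $1+\eta$ to the booster and $1$ to the split;
- $a/(a+\eta)$ to the shortcut;
- $(e^{\beta/n}+\lambda/n)^{-j}$ to cell $j$ of pipe 1;
- zero to all other volumes.

Take $\tilde m=0$ and $u=(1+\eta)^2\mathbf e$. Then $\lambda x=Ax+Bu$ holds in every row except possibly that of the merge. That row requires

$$\frac{a^2}{a+\eta}+b\,(e^{\beta/n}+\lambda/n)^{-n}=0 .$$

By (16), the left side is $H(\lambda+2g)+o(1)$ within any bounded distance of $i\omega$. For each fixed integer $k$, Rouché's theorem therefore gives a root

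$$\lambda_k=s_0+2\pi ik-2g+o(1).$$

Let $(x^{(k)},u^{(k)})$ be the corresponding pair. Multiplying it by the powers of $1+h\lambda_k$ gives a solution of (4). We have $|1+h\lambda_k|^2=1-h(2g+o(1))$ and $\ell(x^{(k)},u^{(k)})\le2+o(1)$, since neither $\chi$ nor $\rho$ enters. Together with (16), this yields

$$J_*(x^{(k)})\le1/g+o(1),\qquad \|x^{(k)}-Z_1(s_0+2\pi ik)\|=o(1).$$

These profiles approximate a Fourier basis. For $s\in\Omega$, expand

$$e^{(s_0-s)y}=\sum_kf_ke^{-2\pi iky}\quad\text{in }L^2(0,1).$$

Direct integration gives $|f_k|\le2$ for all $k$, and $|f_k|\le1/(2|k|)$ for $k\ne0$. Passing to Riemann sums, we obtain

$$\Big\|Z_1(s)-\sum_{|k|\le k_0}f_kx^{(k)}\Big\|\le k_0^{-1/2}+o(1).$$

Combine this with (17), (18) and $\|Z_2\|\le\sqrt\tau$. The triangle inequality gives

$$\frac{|D\mathbf e|_*}{\sqrt\chi}\le4g\left(\frac{\tau}{\sqrt\beta}+\frac1{\sqrt{\beta\tau k_0}}+\frac{2k_0+1}{\sqrt{g\chi}}\right)+o(1).$$

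Choose $\tau$ small, then $k_0$ large, then $\chi$ large, so that $e^{\tau(2g+\beta)}\le2$ and

$$2\sqrt{\gamma/(g\chi)}\;|D\mathbf e|_*\le ar_0/4+o(1). \tag{19}$$

*Step 3: reduction to one input.* Consider any $\gamma$-suboptimal feedback, and put $\hat x=(\lambda-A-BK)^{-1}Dv$ with $\lambda=\lambda(s)$. Then $K\hat x=Uv$. On $\Omega$,

$$h\sum_{k\ge0}|z|^{-2k-2}\le\frac1{2\operatorname{Re}s}\le\frac1g .$$

Hence (12) and Cauchy–Schwarz give

$$\ell(\hat x,Uv)\le J_K(Dv)/g\le(\gamma/g)\,|Dv|_*^2. \tag{20}$$

From now on $C$ may depend on $\gamma$ and $\chi$, but not on $\rho$. By (14), (17), (18) and (20), the rows of $U$ belonging to $u'$ have norm at most $C\rho^{-1/2}$. For large $\rho$ there is therefore a unique vector $v(s)=(1,v'(s))$ such that

$$(I-U)v=\Delta(s)\,\mathbf e$$

with a scalar $\Delta(s)$. Both $v$ and $\Delta$ are holomorphic near $\Omega$, and $|v'|\le C\rho^{-1/2}$. It remains to find a zero of $\Delta$.

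*Step 4: an unstable eigenvalue.* Let $Y=(\lambda-A_T)^{-1}B_T\mathbf e$ be the model's response to the booster. Since $(\lambda-A)\hat x=Dv+BUv$, the temperature part of $\hat x$ equals $Xv-\Delta Y$. Apply the functional

$$\Lambda x=\frac1n\sum_{j=1}^ne^{(s+\beta)j\delta_2}\,\theta_{2,j},$$

which is holomorphic in $s$. This gives

$$\Delta\cdot\Lambda Y=\Lambda Xv-\Lambda\hat x .$$

By Step 1 and (11), $\Lambda Xv=H(s)+O(\rho^{-1/2})+o(1)$. By (14) and the choice of $\tau$, we have $|\Lambda\hat x|\le2\sqrt{\ell(\hat x,Uv)/\chi}$. Using (17)–(20), we conclude that

$$|\Delta\cdot\Lambda Y-H|\le ar_0/4+C\rho^{-1/2}+o(1).$$

For large $\rho$ and small $c$, the right side is below $ar_0/2$. By Rouché's theorem, $\Delta\cdot\Lambda Y$ has a zero in $\Omega$.

Finally, $\Lambda Y$ has no zero there. Indeed, $Y=h\sum_kz^{-k-1}S^kB_T\mathbf e$ is bounded by Lemma II.2(a). The amplitude argument of Step 1, now with (16), shows that its entry at the merge is $H(s+2g)+o(1)$. Thus

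$$\Lambda Y=H(s+2g)\int_0^1e^{-2g\tau^2y}\,dy+o(1),$$

and $|H(s+2g)|\ge a(1-e^{-3g/2})$ on $\Omega$.

So $\Delta(s)=0$ for some $s\in\Omega$. By Lemma III.5(a), $e^{sh}$ is an eigenvalue of $\Phi$, and Lemma III.4 completes the proof. ∎

For this grid, Theorems III.6 and IV.1 determine the resolution beyond which near-optimal feedback is stabilizing for all steps allowed by (3). It is $\Theta(\mu^{-2})$ as $\mu\to0$. If $\mu\le1/n$, then every $n\ge1/c$ is in the unstable range.

By Proposition III.3 with $\gamma>1$, the instability affects Problem III.1 for every horizon if $\|\cdot\|_P^2\le\gamma J_*$. For any other terminal cost satisfying (7), it affects all long enough horizons.

The plant itself is easy to stabilize. Let $LW=I$ and $0<\varepsilon h<1$, keep the powers constant, and apply $\tilde q_{\rm c}=-\varepsilon W\tilde m$. This is the mass part of the feedback in [1]. The linearized loop is a cascade of two stable systems, so Lemma III.4 gives stability for every $n$. The instability thus comes from asking for near-optimality on the model.

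Our last result shows that it does not rely on the absence of mixing in (2).

**Proposition IV.2.** Let the plant be the differential equation (1) with $3n$ cells per long pipe, constructed as in Section II, and let $\Pi$ average consecutive triples of cells. Then Theorem IV.1 holds with $e^{gh/6}$ in place of $e^{gh/2}$.

*Proof.* The plant is finite-dimensional, so the proof of Lemma III.4 applies with $\|\cdot\|_\infty$ in place of $\|\cdot\|_{\rm Lip}$. The comparison argument for (11) is unchanged. Let $\vartheta_j$ be the last temperature in the $j$th triple. Summing its three balances proves Lemma III.5, with the coefficient of $(\Pi\theta)_j$ in $\zeta'_j$ changed by $O(1/n)$.

Put $s_e=s+2g\tau_e/3$ for $e=1,2$. Center $\Omega$ at $s_0-2g/3$, with radius $r_0=\min\{g,1\}/6$. On $\Omega$ we have $\operatorname{Re}s\ge g/6$ and $|s_1-s_0|\le r_0$.

In Step 1, the cell balances bound differences of neighboring amplitudes by $C|v|/\sqrt n$. So the first claim of (18) persists.

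For $v=\mathbf e$, formula (16) for cells of length $\delta_e/3$ gives the outlet amplitudes $Z_1(s_1)+o(1)$ and $H(s_1)Z_2(s_2)+o(1)$. The amplitudes in each pipe are exactly geometric, and averaging a triple gives $\hat\varphi_j=-\frac13s\delta_e(1+o(1))\hat\vartheta_j$. The second claim of (18) becomes

$$\mathcal N\Big(D\mathbf e-\tfrac43g\,Z_1(s_1)-\tfrac43g\tau H(s_1)Z_2(s_2)\Big)=o(1).$$

Step 2 concerns only the model and applies to $Z_1(s_1)$. In (19) and (20), replace $1/g$ by $3/g$. In Step 4, define $\Lambda$ with $s_2$ in place of $s$. Then $\Lambda X\mathbf e=H(s_1)+o(1)$, while

$$\Lambda Y=H(s+2g)\int_0^1e^{-4g\tau^2y/3}\,dy+o(1).$$

The latter is bounded away from zero, because $\operatorname{Re}(s+2g-s_0)\ge g$. Rouché's theorem with $H(s_1)$ gives a zero of $\Delta$ in $\Omega$. ∎

## V. Conclusion

We determined when the local stability guarantee of [1] extends from a lumped model to a plant with transport in its long pipes. Under Assumption II.1, with fixed weights and a fixed suboptimality factor, order $\mu^{-2}$ cells per pipe always suffice. On one grid, with small steps, every near-optimal smooth feedback is destabilizing from a constant resolution up to that order.

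The example uses large weights, and its constants are not optimized. It makes no claim about the numerical study in [1], about very coarse models, or about steps near the Courant limit. It remains open which exponent holds for higher-order transport schemes, and whether restricting the ratios of the weights removes the dependence on $\mu$.

## References

[1] M. Rose, H. Gernandt, J. E. Machado, J. Schiffer, "Model predictive control of district heating grids using stabilizing terminal ingredients," arXiv, April 2024.

[2] R. Krug, V. Mehrmann, M. Schmidt, "Nonlinear optimization of district heating networks," *Optim. Eng.*, 2021.

[3] J. E. Machado, M. Cucuzzella, J. M. A. Scherpen, "Modeling and passivity properties of multi-producer district heating systems," *Automatica*, 2022.

[4] H. Chen, F. Allgöwer, "A quasi-infinite horizon nonlinear model predictive control scheme with guaranteed stability," *Automatica*, 1998.

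[5] C. Rajhans, S. C. Patwardhan, H. Pillai, "Discrete time formulation of quasi infinite horizon nonlinear model predictive control scheme with guaranteed stability," *IFAC-PapersOnLine*, 2017.

[6] M. Sibeijn, S. Ahmed, M. Khosravi, T. Keviczky, "Economic nonlinear model predictive control of prosumer district heating networks: The extended version," arXiv:2501.17597, 2025.

[7] M. J. Balas, "Feedback control of flexible systems," *IEEE Trans. Autom. Control*, 1978.

[8] K. Morris, "Control of systems governed by partial differential equations," in *The Control Handbook*, 2nd ed., CRC Press, 2010.

[9] B. L. Jones, E. C. Kerrigan, "When is the discretization of a spatially distributed system good enough for control?" *Automatica*, 2010.

[10] S. Ervedoza, E. Zuazua, "The wave equation: Control and numerics," in *Control of Partial Differential Equations*, Springer, 2012.

[11] R. J. LeVeque, *Finite Volume Methods for Hyperbolic Problems*, Cambridge University Press, 2002.

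[12] R. Postoyan, L. Buşoniu, D. Nešić, J. Daafouz, "Stability analysis of discrete-time infinite-horizon optimal control with discounted cost," *IEEE Trans. Autom. Control*, 2017.

[13] H. Kwakernaak, R. Sivan, "The maximally achievable accuracy of linear optimal regulators and linear optimal filters," *IEEE Trans. Autom. Control*, 1972.

[14] E. Soroka, U. Shaked, "On the robustness of LQ regulators," *IEEE Trans. Autom. Control*, 1984.

[15] D. Q. Mayne, J. B. Rawlings, C. V. Rao, P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, 2000.

[16] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Springer, 1981.
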